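\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title{Dependence Range of B-Spline Copulas with Arbitrary Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We express the maximum correlation of a B-spline copula, of any degree and with any knots, through a sum of cubes of knot differences. The maximum correlation is therefore strictly concave in the knots, and the optimal knots are unique. For degree $d\ge1$ and $m$ knot intervals, the optimal value is proved to be $1-(d+1)/(m+\theta d)^2$ with $\sqrt6-2\le\theta\le\sqrt3-1$, both constants being best possible. The distance to the Fr\'echet--Hoeffding upper bound is determined up to absolute constants. This gives a necessary and sufficient condition for convergence, which contains a conjecture of Dou, Kuriki, Lin and Richards. In addition, we show that the optimal knots for high degrees follow a truncated Student distribution.

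\medskip\noindent
\textbf{Keywords} Bernstein copula $\cdot$ Fr\'echet--Hoeffding upper bound $\cdot$ Kendall's tau $\cdot$ Optimal knots $\cdot$ Spearman's rho
\end{abstract}

\section{Introduction: A review of the B-spline copulas}

The B-spline copulas were introduced by Dou, Kuriki, Lin and Richards \cite{DKLR} as an extension of the Bernstein copulas, which arise in Baker's construction by order statistics \cite{Baker}.

They are defined as follows. Fix a degree $d\ge0$ and an integer $m\ge1$, and write $p=d+1$ and $n=m+d$. Let $\bt=(t_i)_{i\in\mathbb Z}$ be a knot sequence,
\begin{equation}\label{knots}
\cdots=t_{-1}=t_0=0\le t_1\le\cdots\le t_{m-1}\le 1=t_m=t_{m+1}=\cdots,
\end{equation}
with gaps $h_i=t_i-t_{i-1}$. For $k=1,\ldots,n$, let $\phi_k$ be the B-spline with knots $t_{k-p},\ldots,t_k$, normalized as a probability density. Let $\Phi_k$ be its distribution function, and let $q_k=(t_k-t_{k-p})/p$. We allow repeated knots, and terms with $q_k=0$ are ignored. The partition of unity property says that $\sum_kq_k\phi_k=1$ almost everywhere on $[0,1]$. Hence
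\[
C(u,v;R)=\sum_{k=1}^n\sum_{\ell=1}^n r_{k\ell}\,\Phi_k(u)\Phi_\ell(v)
\]
is a copula whenever $R=(r_{k\ell})$ is nonnegative with row and column sums $q_1,\ldots,q_n$. The correlation is largest for the \emph{maximum correlation copula}
\[
C^*(u,v)=\sum_{k=1}^n q_k\Phi_k(u)\Phi_k(v),
\]
and we denote that largest value by $\rho(\bt)$.

For $t_i=i/m$ and $m\ge d$, Dou, et al.\ \cite[Theorems 4 and 5]{DKLR} proved that
\begin{equation}\label{old}
\rho(\bt)=1-\frac{d+1}{m^2}+\frac{d(d+3)(2d+3)}{5(d+2)m^3},
\end{equation}
and deduced that $C^*$ tends to the Fr\'echet--Hoeffding upper bound $M(u,v)=\min\{u,v\}$ as $m\to\infty$. They conjectured the same convergence whenever $\max_i h_i\to0$.

Several earlier results bear on this convergence. Li, et al.\ \cite{LMT} and Kulpa \cite{Kulpa} gave sufficient conditions for approximating copulas by partitions of unity. The density of $C^*$ is the kernel of a positive spline operator studied by Sablonni\`ere \cite{Sab}. Also, $C^*$ is obtained by applying Schoenberg's variation-diminishing operator of degree $p$ to each variable of $M$. Marsden \cite{Mar70,Mar72} showed that these operators converge on $C[0,1]$ exactly when $\max_ih_i/p\to0$, and the qualitative conjecture can be deduced from his theorem. These results do not determine how much dependence a given knot sequence can carry, nor which knots carry the most. The purpose of the present paper is to answer these two questions for all $d$ and $m$.

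In Section \ref{sec:formula}, we extend (\ref{old}) to an exact formula for arbitrary knots. The optimal knots and the range of correlation are treated in Section \ref{sec:range}, and two-sided rates of convergence to $M$ in Section \ref{sec:distance}. Finally, in Section \ref{sec:high} we find the limiting distribution of the optimal knots when the degree is high.

\section{B-spline copulas with arbitrary knots}\label{sec:formula}

We use two results of Curry and Schoenberg \cite{CS}. First, $\phi_k$ is the density of $X_k=\sum_{i=0}^p D_i\,t_{k-i}$, where $(D_0,\ldots,D_p)$ is uniform on the standard simplex. Second, $\phi_k$ is log-concave. Write $\mu_k$ and $\sigma_k^2$ for the mean and variance of $X_k$. By the Dirichlet moments, $(p+2)\sigma_k^2$ is the variance of a knot drawn uniformly from the list $t_{k-p},\ldots,t_k$. Thus
\begin{equation}\label{sigma}
\sigma_k^2=\frac{1}{(p+1)^2(p+2)}\sum_{k-p\le i<j\le k}(t_j-t_i)^2,
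\qquad \sigma_k\le\tfrac12\sqrt p\,q_k .
\end{equation}
Since the mixture $\sum_k q_k\phi_k$ has mean $1/2$ and variance $1/12$,
\begin{equation}\label{anova}
\rho(\bt)=12\sum_{k}q_k\bigl(\mu_k-\tfrac12\bigr)^2=1-12\sum_kq_k\sigma_k^2 .
\end{equation}
The individual terms $q_k\sigma_k^2$ involve products of three different knots. In the sum, all such products cancel.

\begin{theorem}\label{thm:formula}
For all $d\ge0$, $m\ge1$ and knots (\ref{knots}),
\begin{equation}\label{formula}
\rho(\bt)=1-\frac{4\,\cE(\bt)}{(d+1)(d+2)^2},
\qquad \cE(\bt):=\sum_{0<j-i\le d+1}(t_j-t_i)^3 .
\end{equation}
In particular, $\rho$ is a strictly concave function of $(t_1,\ldots,t_{m-1})$.
\end{theorem}

The sum runs over pairs of integers and has finitely many nonzero terms. The proof rests on the following identity.

\begin{lemma}\label{lem:identity}
Let $G(y_1,\ldots,y_p)=p^2\sum_i(y_i-\bar y)^3$, where $\bar y$ is the arithmetic mean. For all real $x_0,\ldots,x_p$,
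\begin{multline*}
6(x_p-x_0)\sum_{i<j}(x_j-x_i)^2
=(p+2)\sum_{i=0}^p\bigl\{(x_p-x_i)^3+(x_i-x_0)^3\bigr\}\\
+G(x_0,\ldots,x_{p-1})-G(x_1,\ldots,x_p).
\end{multline*}
\end{lemma}

\begin{proof}
Both sides are translation invariant, so we may take $x_0=-c$ and $x_p=c$. Put $s_r=\sum_{i=1}^{p-1}x_i^r$. The left side is $12c\{(p+1)(s_2+2c^2)-s_1^2\}$, and the sum on the right is $2(p+7)c^3+6cs_2$. From
\[
G=p^2\sum y_i^3-3p\sum y_i\sum y_i^2+2\Bigl(\sum y_i\Bigr)^3,
\]
the difference of the two values of $G$ is $-2(p-1)(p-2)c^3+6pcs_2-12cs_1^2$. The coefficients of $c^3$, $cs_2$ and $cs_1^2$ on the two sides now agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Apply Lemma \ref{lem:identity} to $(t_{k-p},\ldots,t_k)$ and sum over $k=1,\ldots,n$. The terms in $G$ telescope to $G(0,\ldots,0)-G(1,\ldots,1)=0$. Each nonzero cube $(t_j-t_i)^3$ of $\cE$ occurs twice, once with $k=j$ and once with $k=i+p$. Hence, by (\ref{sigma}),
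\[
6p(p+1)^2(p+2)\sum_kq_k\sigma_k^2=2(p+2)\cE(\bt),
\]
and (\ref{anova}) gives (\ref{formula}). Every term of $\cE$ is convex on the simplex (\ref{knots}). The terms with $j-i=1$ add up to $\sum_i h_i^3$, which is strictly convex.
\end{proof}

We shall also need $\cE$ in terms of the gaps. Put $A_r=\sum_{i}(t_{i+r}-t_i)^3$, and let $[x,y,z]=\max\{x,y,z\}-\min\{x,y,z\}$. Three indices $x,y,z$ lie together in $(r-[x,y,z])_+$ blocks of $r$ consecutive integers. Therefore
\begin{equation}\label{gaps}
\begin{aligned}
A_r&=\sum_{x,y,z=1}^m(r-[x,y,z])_+\,h_xh_yh_z,\\
\cE&=\sum_{r=1}^pA_r=\sum_{x,y,z=1}^m w_{[x,y,z]}\,h_xh_yh_z,
\end{aligned}
\end{equation}
where $w_i=(p-i)(p-i+1)/2$ for $0\le i\le p$, and $w_i=0$ for $i>p$.

\begin{example}\label{ex:equal}
For $1\le i<m$, there are $6i(m-i)$ triples with $[x,y,z]=i$. So equally spaced knots give $m^3\cE=mw_0+6\sum_{i=1}^{m-1}i(m-i)w_i$. For $m\ge d$ this yields (\ref{old}). In the remaining case $m<d$ it yields
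\[
\rho(\bt)=1-\frac2{d+2}+\frac{(m^2-1)\{5(2d+3)m-3m^2+2\}}{5(d+1)(d+2)^2m^2}.
\]
At $(m,d)=(2,3)$ we recover the value $0.72$, which was computed separately in \cite{DKLR}.
\end{example}

\section{The maximum correlation copula: Optimal knots}\label{sec:range}

We now let the knots vary. Put $\rho_{m,d}=\max_{\bt}\rho(\bt)$ and
\[
F_i(\bt)=\sum_{r=1}^p\bigl\{(t_{i+r}-t_i)^2-(t_i-t_{i-r})^2\bigr\},
\]
so that $\partial\cE/\partial t_i=-3F_i$ for $1\le i\le m-1$.

\begin{theorem}\label{thm:optimal}
The value $\rho_{m,d}$ is attained at exactly one knot sequence $\bt^*$, and the following hold.
\begin{itemize}
\item[(i)] We have $0<t_1^*<\cdots<t_{m-1}^*<1$ and $t^*_{m-i}=1-t_i^*$. Moreover, $\bt^*$ is the only solution of $F_1=\cdots=F_{m-1}=0$ satisfying (\ref{knots}), and
\begin{equation}\label{flux}
\cE(\bt^*)=\sum_{j=1}^p(p+1-j)(t_j^*)^2 .
\end{equation}
\item[(ii)] The knots $\bt^*$ are equally spaced if and only if $d=0$ or $m\le2$.
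\item[(iii)] The correlations of all B-spline copulas with the given $m$ and $d$ fill exactly the interval $[-\rho_{m,d},\rho_{m,d}]$. This remains true if the two margins may have different knots.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Existence and uniqueness follow from compactness and strict concavity. Symmetry follows from uniqueness. We write $\bt$ for $\bt^*$.

Suppose that $t_a=\cdots=t_b$, with $a<b$, is a maximal block of equal terms among $t_0,\ldots,t_m$. If $b<m$, we are free to increase $t_b$, so $F_b\le0$. If $b=m$, then $F_b\le0$ by definition. Likewise $F_a\ge0$. However, each summand of $F_b$ is at least the corresponding summand of $F_a$. The summand with $r=1$ is strictly larger, because $a>0$ or $b<m$. This contradiction shows that $\bt$ is an interior point of the simplex. So the gradient of $\cE$ vanishes at $\bt$, and by strict convexity it vanishes nowhere else.

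Next, let $J_a$ be the sum of $(t_j-t_i)^2$ over $i<a\le j$ with $j-i\le p$. Then $J_{a+1}-J_a=F_a=0$ for $1\le a<m$. Hence $\cE=\sum_{a=1}^mh_aJ_a=J_1$, which is (\ref{flux}).

(ii) For $d=0$ the equations say that the gaps are equal, and for $m\le2$ symmetry suffices. For $d\ge1$ and $m\ge3$, equally spaced knots give $F_1>0$.

(iii) Let the second margin have knots $\bt'$ and means $\mu'_\ell$. The correlation is $12\sum r_{k\ell}(\mu_k-\frac12)(\mu'_\ell-\frac12)$. By the Cauchy--Schwarz inequality and (\ref{anova}), its absolute value is at most $\sqrt{\rho(\bt)\rho(\bt')}\le\rho_{m,d}$. With the symmetric knots $\bt^*$ in both margins, the diagonal and antidiagonal matrices $R$ give $\pm\rho_{m,d}$. Their mixtures give all values in between.
\end{proof}

\begin{example}
For $m=3$, the equation $F_1=0$ reads $3t_1^2-2(d+2)t_1+d+1=0$. Thus $t_1^*=(d+2-\sqrt{d^2+d+1})/3$. For $d=1$, the correlation rises from $0.827$ at equally spaced knots to $\rho_{3,1}=1/3+8/(9\sqrt3)\approx0.847$.
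\end{example}

The next theorem locates $\rho_{m,d}$ for all $m$ and $d$. Its first inequality is exact both for the Bernstein copulas and for the histogram copulas with equal cells.

\begin{theorem}\label{thm:range}
(i) For all $d\ge0$, $m\ge1$ and knots (\ref{knots}),
\begin{equation}\label{upper}
\rho(\bt)\le1-\frac{d+1}{\bigl(m-1+\sqrt{(d+1)(d+2)/2}\,\bigr)^2}.
\end{equation}
Equality holds if and only if $m=1$, or $d=0$ and the knots are equally spaced.

(ii) For all $d\ge1$ and $m\ge1$,
\begin{equation}\label{theta}
\rho_{m,d}=1-\frac{d+1}{(m+\theta_{m,d}\,d)^2}
\quad\text{with}\quad \sqrt6-2\le\theta_{m,d}\le\sqrt3-1 .
\end{equation}
The two constants are attained at $(m,d)=(2,1)$ and $(1,1)$, respectively. If $m\ge d+2$, then the explicit knots
\begin{equation}\label{shifted}
t_i=\frac{3i+d}{3m+2d},\qquad i=1,\ldots,m-1,
\end{equation}
satisfy $\rho(\bt)>1-(d+1)/(m+d/2)^2$.
\end{theorem}

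To prove Theorem \ref{thm:range}, we need an inequality for power sums. Put $P=p(p+1)$ and $K=\sum_{r=1}^pr^3=P^2/4$. Define the \emph{weight} of a list of $N$ positive integers with sum of squares $T$ to be $T^{3/2}N^{-1/2}$. The empty list has weight $0$. For $j\ge1$, let $\alpha_j$ be the weight of the list $j,j+1,\ldots,p$. Let $\beta_j$ be the weight of the list in which each $r=j,\ldots,p$ occurs $r-j+1$ times.

\begin{lemma}\label{lem:weights}
For $1\le j\le p$, we have $2\alpha_j+\beta_{j+1}-\beta_j\le\sum_{r=j}^pr^3$. The inequality is strict if $j<p$.
\end{lemma}

\begin{proof}
For $j=p$ both sides equal $p^3$. Otherwise put $\nu=p-j+1\ge2$. Let $Z$ be uniform on $\{j,\ldots,p\}$, with mean $\mu$ and variance $v=(\nu^2-1)/12$, and put $x=(E[Z^2])^{1/2}\ge\mu$. Then $\alpha_j=\nu x^3$, and
\begin{equation}\label{gain}
\sum_{r=j}^pr^3-\alpha_j=\nu E\bigl[(Z-x)^2(Z+x/2)\bigr]>\frac{\nu xv}2 .
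\end{equation}
By the symmetry of $Z$, $\mathrm{Cov}(Z,Z^2)=2\mu v$. Hence $\beta_{j+1}=\binom\nu2y^3$, where
\[
y^2=\frac{E[(Z-j)Z^2]}{E[Z-j]}=x^2+\frac{\mu(\nu+1)}3 .
\]
The list for $\beta_j$ is the union of the lists for $\alpha_j$ and $\beta_{j+1}$. So $\alpha_j+\beta_{j+1}-\beta_j$ is the gap in Jensen's inequality for $s\mapsto s^{3/2}$, with masses $\nu$ at $x^2$ and $\binom\nu2$ at $y^2$. On $[x^2,y^2]$ the second derivative is at most $3/(4x)$. Taylor's formula at the weighted mean gives
\[
\alpha_j+\beta_{j+1}-\beta_j\le\frac3{8x}\,\frac{\nu(\nu-1)}{\nu+1}\,(y^2-x^2)^2
=\frac{\nu\mu^2v}{2x}\le\frac{\nu xv}2 .
\]
Comparison with (\ref{gain}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Put $\lambda(\bt)=\sqrt{K/\cE(\bt)}$. By Theorem \ref{thm:formula}, $\rho=1-p/\lambda^2$.

(i) We use the flow bound known for resistor networks as Thomson's principle. Call $j-i$ the length of the pair $(i,j)$. Divide the pairs with $0<j-i\le p$, $i<m$ and $j>0$ into the following classes:
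\begin{itemize}
\item each pair with $0<i<j<m$, by itself;
\item for each $0<j<m$, the pairs $(i,j)$ with $i\le0$;
\item for each $0<i<m$, the pairs $(i,j)$ with $j\ge m$;
\item all pairs with $i\le0$ and $j\ge m$.
\end{itemize}
The lists of lengths in these classes have weights $(j-i)^3$, $\alpha_j$, $\alpha_{m-i}$ and $\beta_m$, respectively. The total weight is
\[
\Gamma_m=\sum_{r=1}^p(m-1-r)_+\,r^3+2\sum_{j=1}^{m-1}\alpha_j+\beta_m .
\]
On each nonempty class, $t_j-t_i$ has a constant value $\Delta$. Let $N$ be the size of the class and $T$ the sum of its squared lengths. Since $\sum_i(t_{i+r}-t_i)=r$, H\"older's inequality gives
\[
K=\sum_{\text{classes}}T\Delta=\sum_{\text{classes}}(TN^{-1/3})(N^{1/3}\Delta)\le\Gamma_m^{2/3}\cE^{1/3}.
\]
That is, $\lambda\le\Gamma_m/K$. Now $\Gamma_1=\beta_1=K\sqrt{P/2}$, and
\[
\Gamma_{j+1}-\Gamma_j=\sum_{r=1}^{\min\{j-1,p\}}r^3+2\alpha_j+\beta_{j+1}-\beta_j\le K .
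\]
Here we used Lemma \ref{lem:weights} for $j\le p$, while for $j>p$ the weights vanish. Therefore
\begin{equation}\label{lambda}
\lambda(\bt)\le m-1+\sqrt{(d+1)(d+2)/2}\le m+(\sqrt3-1)d .
\end{equation}
The second inequality is an equality at $d=0,1$, and it follows for larger $d$ because the square root is concave in $d$.

The first inequality is (\ref{upper}). It is an equality for $m=1$, where there is only one class. It is strict for $m\ge2$ and $d\ge1$, since then $\Gamma_2-\Gamma_1<K$. For $d=0$ it reads $\sum h_i^3\ge m^{-2}$, with equality exactly for equal gaps.

(ii) We have $m+\theta_{m,d}\,d=\max_{\bt}\lambda(\bt)$, so the upper bound follows from (\ref{lambda}). For the lower bound we consider three cases.

Case I: $m\ge p+1$. Put $a=d/3$ and $c=m+2a$. The knots (\ref{shifted}) have gaps $h_1=h_m=(1+a)/c$, and all other gaps are $1/c$. For any $m\ge2$, formula (\ref{gaps}) gives
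\begin{equation}\label{S}
\begin{aligned}
S:=c^3\cE={}&(m+2a^3)w_0+6\sum_{i=0}^{m-1}\{i(m-i)+a(2i+1)+a^2\}w_i\\
&+6a^2(m+a)w_{m-1}.
\end{aligned}
\end{equation}
Let $S^\circ$ be this expression with the sum taken over all $i\ge0$ and the last term deleted. In the present case $S=S^\circ$. Using
\[
\sum_i w_i=\binom{p+2}3,\quad \sum_i iw_i=\binom{p+2}4,\quad \sum_i i^2w_i=\frac{2p+1}5\binom{p+2}4,
\]
we find
\[
\frac{S^\circ}K=m-\frac{d(d+3)(2d+3)}{5(d+1)(d+2)}+\frac{2a(d+3)}{d+1}+\frac{4a^2(d+3+a)}{(d+1)(d+2)} .
\]
The inequality $x^{-1/2}\ge(3-x)/2$ gives $\lambda\ge 3c/2-S/(2K)$. Moreover,
\begin{equation}\label{half}
\frac{3c}2-\frac{S^\circ}{2K}=m+\frac{d(154d^2+423d+243)}{270(d+1)(d+2)}>m+\frac d2,
\end{equation}
because $19d^2+18d>27$. This proves the assertion about (\ref{shifted}), and gives $\theta_{m,d}>1/2$.

In the other two cases $m\le p$, and we put $j=p+1-m\ge1$.

Case II: $j\le p/6$. We keep the knots (\ref{shifted}). For $m\le i<p$ we have $i-m\le j\le2a$, so the terms added to the sum in (\ref{S}) are positive. Also $a^2\le dp/9$, $m+a\le4p/3$ and $w_{m-1}=j(j+1)/2\le p^2/36$. Hence
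\[
S-S^\circ\le6a^2(m+a)w_{m-1}\le 2dp^4/81\le 8dK/81 .
\]
By (\ref{half}), $\theta_{m,d}>1/2-4/81>9/20>\sqrt6-2$.

Case III: $j>p/6$. Place all interior knots at $1/2$. Then $\cE=(2w_0+6w_{m-1})/8$, so that
\[
\lambda^2=\frac{2P^2}{P+3j(j+1)} .
\]
If $p=2$, then $m\le2$ and these knots are optimal by Theorem \ref{thm:optimal}. They give $\theta_{1,1}=\sqrt3-1$ and $\theta_{2,1}=\sqrt6-2$.

Let $p\ge3$, and put $A=(29p+11)/20$, so that $A-j=m+9d/20$. To obtain $\theta_{m,d}\ge9/20$, it suffices to show that $f(j)\le2P^2$, where $f(x)=(A-x)^2\{P+3x(x+1)\}$. We have
\[
f'(x)=(A-x)\{-12x^2+(6A-9)x+3A-2P\}.
\]
The quadratic factor has discriminant $(-2031p^2+1362p+11169)/100<0$, so $f$ decreases on $[0,A]$. For $p=3,4,5$, the value $f(1)$ is below $274$, $745$, $1665$, while $2P^2=288$, $800$, $1800$. For $p\ge6$,
\[
f(p/6)=\Bigl(\frac{77}{60}\Bigr)^2\Bigl(p+\frac37\Bigr)^2\Bigl(P+\frac{p(p+6)}{12}\Bigr)
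\le\Bigl(\frac{77}{60}\Bigr)^2P\cdot\frac{8P}7<2P^2 .
\]
This covers all cases.
\end{proof}

By (\ref{theta}), $1-\rho_{m,d}$ has the exact order $(d+1)/n^2$ throughout, and it is asymptotic to $(d+1)/n^2$ when $d=o(n)$. Thus no placement of the knots removes the factor $d+1$. Table \ref{tab} shows the gain from (\ref{shifted}). The optimum $\rho_{m,d}$ lies between its last two rows.

\begin{table}[ht]
\centering
\caption{Maximum correlations with $n=10$ basis functions}\label{tab}
\begin{tabular}{l|cccc}
\hline
 & $d=1$ & $d=2$ & $d=3$ & $d=4$\\
\hline
Equally spaced knots & 0.977 & 0.960 & 0.937 & 0.909\\
Knots (\ref{shifted}) & 0.978 & 0.963 & 0.946 & 0.926\\
Upper bound (\ref{upper}) & 0.979 & 0.966 & 0.952 & 0.936\\
\hline
\end{tabular}
\end{table}

\section{The maximum correlation copula: Rates of convergence}\label{sec:distance}

Let $\tau(\bt)$ be Kendall's tau of $C^*$, and let $\delta(\bt)=\|M-C^*\|_\infty$. The weights $q_k$ determine these quantities, as well as $\rho$, in the following sense.

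\begin{theorem}\label{thm:rates}
For all $d\ge0$, $m\ge1$ and knots (\ref{knots}),
\begin{gather}
\tfrac12\,p\sum_kq_k^3\ \le\ 1-\rho(\bt)\ \le\ 2p\sum_kq_k^3,\label{r1}\\
\tfrac1{18}\sqrt p\sum_kq_k^2\ \le\ 1-\tau(\bt)\ \le\ 3\sqrt p\sum_kq_k^2,\label{r2}\\
\tfrac1{108}\sqrt p\,\max_kq_k\ \le\ \delta(\bt)\ \le\ \tfrac\pi2\sqrt p\,\max_kq_k.\label{r3}
\end{gather}
\end{theorem}

We have not tried to optimize these constants. The bound for $\sigma_k$ in (\ref{sigma}) cannot be reversed for each $k$ with an absolute constant, but Theorem \ref{thm:range} reverses it on average. We set $q_k=\sigma_k=0$ for $k\notin\{1,\ldots,n\}$, in agreement with their formulas.

\begin{lemma}\label{lem:local}
For each $a$, we have $\sum_{|k-a|\le d}q_k\sigma_k\ge p^{3/2}q_a^2/18$.
\end{lemma}

\begin{proof}
We may assume that $\omega:=pq_a>0$. Define a knot sequence $\bs$ with $p$ intervals by $s_i=(t_{a-p+i}-t_{a-p})/\omega$ for $0\le i\le p$. Let $q_k'$ and $\sigma'_k$, $1\le k\le2p-1$, be its weights and standard deviations in degree $d$. For all integers $i<j$, we have $t_{a-p+j}-t_{a-p+i}\ge\omega(s_j-s_i)$. Hence $q_{a-p+k}\ge\omega q'_k$ and, by (\ref{sigma}), $\sigma_{a-p+k}\ge\omega\sigma_k'$.

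By (\ref{lambda}), $\lambda(\bs)\le\sqrt3\,p$, so $\sum q'_k\sigma_k'^2\ge1/(36p)$. By (\ref{sigma}), $\sigma'_k\le1/(2\sqrt p)$. Therefore $\sum q_k'\sigma_k'\ge1/(18\sqrt p)$, and multiplying by $\omega^2$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Note that $A_p=p^3\sum q_k^3$. For $1\le r<p$, formula (\ref{gaps}) gives $A_r\le(r/p)A_p$, and $(x+y)^3\le4(x^3+y^3)$ gives $A_p\le4(A_r+A_{p-r})$. Thus $(p+7)A_p/8\le\cE\le(p+1)A_p/2$, and (\ref{r1}) follows from Theorem \ref{thm:formula}.

Next, let $X_k'$ be an independent copy of $X_k$. The difference $X_k-X_k'$ has a symmetric log-concave density, so $Y=|X_k-X_k'|$ has a log-concave density on $[0,\infty)$. Every such variable satisfies $E[Y^2]\le2(E[Y])^2$ (Karlin, et al.\ \cite{KPB}). Hence
\begin{equation}\label{gini}
\sigma_k\le E|X_k-X_k'|=2\int_0^1\Phi_k(1-\Phi_k)\,\dd u\le\sqrt2\,\sigma_k .
\end{equation}
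For $(U,V)$ distributed according to any copula,
\[
2E|U-V|\le1-\tau\le4E|U-V| .
\]
This is the population form of the Diaconis--Graham inequality \cite{DG}; see \cite[Theorem 4]{KS}, where it is written in terms of Spearman's footrule $1-3E|U-V|$. For $C^*$ we have $E|U-V|=\sum q_kE|X_k-X_k'|$. Summing Lemma \ref{lem:local} over $a$ and using (\ref{sigma}), we obtain
\[
\tfrac1{36}\sqrt p\sum q_k^2\le\sum q_k\sigma_k\le\tfrac12\sqrt p\sum q_k^2 .
\]
Together with (\ref{gini}), this proves (\ref{r2}).

Since $C^*$ is nondecreasing in each variable, $\delta$ is the maximum of
\[
D(u):=u-C^*(u,u)=\sum_kq_k\Phi_k(u)\{1-\Phi_k(u)\}.
\]
Choose $a$ with $q_a=\max_k q_k$. The densities $\phi_k$ with $|k-a|\le d$ are supported in $[t_{a-2p},t_{a+p}]$, whose length is at most $3pq_a$. Integrate $D$ over this interval. By (\ref{gini}) and Lemma \ref{lem:local}, we get $3pq_a\delta\ge p^{3/2}q_a^2/36$, which is the lower bound in (\ref{r3}).

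For the upper bound, put $\sigma=\sqrt p\,q_a/2\ge\max_k\sigma_k$ and $y=|u-\mu_k|/\sigma$. If $y\ge1$, Cantelli's inequality bounds $\Phi_k(u)\{1-\Phi_k(u)\}$ by $y^2/(1+y^2)^2$. If $y<1$, this product is at most $1/4$. In both cases, Jensen's inequality then gives
\[
\Phi_k(u)\{1-\Phi_k(u)\}\le\frac1{2+y^2}\le E\,\frac1{1+(X_k-u)^2/\sigma^2}.
\]
Multiply by $q_k$ and sum over $k$. The result is
\[
D(u)\le\int_0^1\frac{\dd x}{1+(x-u)^2/\sigma^2}\le\pi\sigma. \qedhere
\]
\end{proof}

The same quantity $\delta$ governs the approximation of all copulas. The construction used for the upper bound below is the partition of unity approximation of \cite{LMT,Kulpa}.

\begin{corollary}\label{cor:approx}
Take two B-spline systems $(\Phi_k)$ and $(\Psi_\ell)$, of any degrees and knots, with distances $\delta_1$ and $\delta_2$. Let $\mathcal B$ be the class of B-spline copulas $\sum r_{k\ell}\Phi_k(u)\Psi_\ell(v)$. Then, with $C$ ranging over all copulas,
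\[
\tfrac12\max\{\delta_1,\delta_2\}\le\sup_C\inf_{B\in\mathcal B}\|C-B\|_\infty\le\delta_1+\delta_2 .
\]
\end{corollary}

\begin{proof}
Let $D_1$ and $D_2$ be the functions $D$ of the two systems. For $B\in\mathcal B$,
\[
2\{u-B(u,u)\}=D_1(u)+D_2(u)+\sum r_{k\ell}\{\Phi_k(u)-\Psi_\ell(u)\}^2 .
\]
Taking $C=M$ gives the lower bound.

Now let $(U,V)\sim C$. Given $(U,V)$, choose $k$ with probability $q_k\phi_k(U)$ and draw $U'$ from $\phi_k$. Independently, obtain $V'$ from $V$ in the same way by the second system. Then $(U',V')$ has a copula $B\in\mathcal B$, while $(U,U')$ and $(V,V')$ have the two maximum correlation copulas. Thus
\[
C(u,v)-B(u,v)\le\Pr(U\le u<U')+\Pr(V\le v<V')=D_1(u)+D_2(v).
\]
The same bound holds for $B-C$.
\end{proof}

We can now state the convergence criterion. It contains \cite[Theorem 5 and Conjecture 1]{DKLR}, and shows that Marsden's condition is already forced by $\rho\to1$.

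\begin{corollary}
For any sequence of B-spline systems, in which $d$, $m$ and the knots may all vary, the following are equivalent:
\begin{itemize}
\item[(i)] $\rho(\bt)\to1$;
\item[(ii)] $C^*\to M$ uniformly;
\item[(iii)] $\sup_C\inf_R\|C-C(\cdot,\cdot\,;R)\|_\infty\to0$;
\item[(iv)] $\max_ih_i/(d+1)\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
By Hoeffding's formula, $1-\rho=12\iint(M-C^*)$. The integrands are nonnegative and uniformly Lipschitz, so (i) and (ii) are equivalent. Corollary \ref{cor:approx} shows that (ii) and (iii) are equivalent.

Put $h=\max_ih_i$ and $\omega=p\max_kq_k$. Then $h\le\omega\le\min\{1,ph\}$, whence $h/p\le\omega/\sqrt p\le(h/p)^{1/4}$. By (\ref{r3}), (ii) and (iv) are equivalent.
\end{proof}

\section{Optimal knots for B-splines of high degree}\label{sec:high}

In this section we solve the knot problem asymptotically in the range $m\le d$, complementary to that of (\ref{old}). The optimal knots stay away from the endpoints and follow a scaled and truncated Student distribution with three degrees of freedom.

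\begin{theorem}\label{thm:high}
Let $d\to\infty$ and $m/d\to L\in[0,1]$. Put $\gamma=2-L$, and let $b\in[0,1/2)$ be the solution of $b+(1+b^2)\arctan b=L/\gamma$. Then
\begin{equation}\label{limit}
d\,(1-\rho_{m,d})\to2(1-L)^2+\frac\gamma4\bigl\{L(5-3b^2)-6\gamma b\bigr\}.
\end{equation}
If $L>0$, the empirical distribution of $2t_i^*-1$, $1\le i\le m-1$, converges weakly to the distribution on $[-b,b]$ with density proportional to $(1+z^2)^{-2}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:formula}, $d(1-\rho)\sim4\cE/p^2$. If $L=0$, the result follows from $w_{m-1}\le\cE\le w_0$, a consequence of (\ref{gaps}). So let $L>0$.

Put $c=\gamma(1+b^2)$, and define $z$ on $[0,L]$ by $z'=(1+z^2)^2/c$ and $z(0)=-b$. The equation for $b$ says that $c\int_{-b}^b(1+z^2)^{-2}\dd z=L$. Hence $z(L)=b$ and $z(L-x)=-z(x)$. Differentiation gives
\begin{equation}\label{prim}
\Bigl(\frac{c}{1+z^2}\Bigr)'=-2z,\qquad \Bigl(\frac{cz}{1+z^2}\Bigr)'=1-z^2 .
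\end{equation}
Extend $z$ by $-1$ on $(-\infty,0)$ and by $1$ on $(L,\infty)$. For $x\in[0,L]$, the interval $[x-1,x+1]$ contains $[0,L]$. Expanding the square, we obtain
\begin{multline*}
H(x):=\int_{x-1}^{x+1}\sgn(x-y)\{z(x)-z(y)\}^2\,\dd y\\
=2z(x)\Bigl\{\gamma-\int_0^L\sgn(x-y)z(y)\,\dd y\Bigr\}-\int_0^L\sgn(x-y)\{1-z(y)^2\}\,\dd y .
\end{multline*}
By (\ref{prim}), the last two integrals equal $\gamma-c/(1+z(x)^2)$ and $2cz(x)/(1+z(x)^2)$, respectively. Thus $H=0$ on $[0,L]$.

Define knots $\bs$ by $s_i=\{1+z(Li/m)\}/2$ for $1\le i\le m-1$. Up to a factor $1+o(1)$ and two terms of size $O(1/p)$, the quantity $-4F_i(\bs)/p$ is a Riemann sum for $H(Li/m)$ with step $L/m\sim1/p$. The integrand is bounded and monotone in $y$. Therefore $F_i(\bs)=o(p)$, uniformly in $1\le i\le m-1$.

We now compare $\bs$ with $\bt^*$, applying the identity
\[
y^3-x^3=3x^2(y-x)+(y-x)^2(y+2x)
\]
to each term of $\cE$, with $x=s_j-s_i$ and $y=t_j^*-t_i^*$. The last term is always nonnegative. Each index in $\{1,\ldots,m-1\}$ is paired with at least $2p-m$ indices outside that set, and for these pairs $x\ge(1-b)/2>1/4$. Hence
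\[
0\ge\cE(\bt^*)-\cE(\bs)\ge-3\sum_{i=1}^{m-1}F_i(\bs)(t_i^*-s_i)+\frac{2p-m}2\sum_{i=1}^{m-1}(t_i^*-s_i)^2 .
\]
The first sum is $o(p^2)$, so $m^{-1}\sum(t_i^*-s_i)^2\to0$. Since $\dd x=c(1+z^2)^{-2}\dd z$, this proves the assertion on the empirical distribution.

By (\ref{flux}) and the symmetry of $z$, it also follows that
\begin{align*}
\frac{4\cE(\bt^*)}{p^2}&\to2(1-L)^2+\int_0^L(1-x)(1+z)^2\,\dd x\\
&=2(1-L)^2+\frac\gamma2\int_0^L(1+z^2)\,\dd x-2\int_0^L\Bigl(x-\frac L2\Bigr)z\,\dd x .
\end{align*}
From (\ref{prim}) we get $\int_0^L(1+z^2)\,\dd x=2L-2\gamma b$. Integration by parts gives
\[
2\int_0^L\Bigl(x-\frac L2\Bigr)z\,\dd x=-L\gamma+c^2\int_{-b}^b\frac{\dd z}{(1+z^2)^3}
=-L\gamma+\frac{\gamma^2b}2+\frac{3cL}4 .
\]
Substituting these two values yields (\ref{limit}).
\end{proof}

\begin{remark}
For equally spaced knots, Example \ref{ex:equal} gives the limit $2-2L+3L^2/5$ in place of (\ref{limit}). At $L=1$ this equals $0.6$, whereas $b\approx0.467$ and (\ref{limit}) is about $0.385$. The optimal knots then remove more than a third of the deficit $1-\rho$. For $1<L<\infty$ we have not found the limiting constant, and Theorem \ref{thm:range} provides only upper and lower bounds for it.
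\end{remark}

\end{document}
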